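# Identification in the Limit with Polynomial Time and Optimal Data of (k,l)-Local-Context Substitutable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patey and Coste (2026) proved that (k,l)-local-context substitutable languages are identifiable in the limit with polynomial time and data (IPTD) when the target is measured by its step local-context grammar. That grammar, and the sample their learner needs, can be exponentially larger than a sample that determines the language.

We determine how much data this class requires. We compute the least language of the class containing a sample, in polynomial time with a degree independent of k and l. On every target, this learner needs no more data than any other learner of the class. If the target has $\sigma$ letters and is generated by an arbitrary context-free grammar of size $n$, the worst-case size of a smallest characteristic set is $\sigma^{k+l}\min(n,\sigma^{\max(1,\min(k,l))})$, up to a factor polynomial in $k+l$. For fixed k and l and unrestricted alphabets this is $\Theta(n^{k+l+1})$, whatever the thickness. We also give a linear-time learner whose data requirement is at most cubic in the optimum on every target.

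**Keywords:** Learnability, substitutable languages, characteristic sets, context-free grammar, lower bounds

## 1. Introduction

The criterion of identification in the limit with polynomial time and data (IPTD), due to de la Higuera (1997), asks for a polynomial-time learner that succeeds whenever its sample includes a characteristic set of polynomial size. For the substitutable context-free languages of Clark and Eyraud (2007) and their (k,l)-generalization by Yoshinaka (2008), the second requirement fails, since a small grammar may generate a single, exponentially long string. The data bounds for these classes therefore involve the thickness of the grammar. So does the bound of Coste and Nicolas (2018) for the local substitutable languages of Coste et al. (2012).

Thickness has been avoided by restricting the target grammar. Kuriyama (2014) obtains polynomial data for linear grammars when substitutability is relative to a fixed finite semigroup, and Kuriyama (2026a) does so for a family of canonical prime grammars. Kuriyama (2026b) computes the exact data cost of particular learners on particular finite languages. The closest work to ours is that of Patey and Coste (2026) on (k,l)-local-context substitutable languages. They associate a canonical step grammar $G_*$ with each such language, and give a linear-time learner with characteristic sets of size $O((k+l)\|G_*\|^2)$.

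This class is finite once k, l and the alphabet are fixed, so its learnability is a quantitative question. Over $\sigma$ letters, $G_*$ has $O(\sigma^{2(k+l)})$ rules. For fixed k and l, the result of Patey and Coste thus gives a bound polynomial in the size $n$ of any grammar for the target. However, their learner can need data of size $\Omega(n^{2(k+l)})$. When k grows, it can need size $2^k$ on a three-letter language for which $O(k)$ is enough. Its hypotheses may also lie outside the class. Section 4.4 gives an example of each.

We make four contributions:

1. an algorithm that computes the least language of the class containing a sample $S$ in time $O(\|S\|^5)$, uniformly in k, l and the alphabet, and hence uses optimal data on every target;
2. an upper bound on this optimum in terms of an arbitrary context-free grammar, which is $O(n^{k+l+1})$ for fixed k and l;
3. a lower bound for all learners that matches it up to a polynomial in $k+l$, for every alphabet with at least two letters;
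4. a linear-time learner whose data requirement is at most cubic in the optimum on every target, again uniformly.

Returning the least consistent language is a classical strategy (Angluin, 1982; García and Vidal, 1990; Fernau, 2003; Heinz, 2010). The work here lies in computing that language and in bounding the total length of a sample that generates it.

## 2. Definitions and notations

All samples are finite sets of positive examples. A *learner* is any map from samples to descriptions of languages. Our lower bounds do not assume that it is computable.

**Definition 1 (Characteristic set, IPTD)** *A finite set $C\subseteq L$ is characteristic for $L$ and a learner if the learner returns a description of $L$ on every sample $S$ with $C\subseteq S\subseteq L$. The learner identifies a class if each language of the class has a characteristic set. A representation class $\mathcal R$ is IPTD (de la Higuera, 1997) if some polynomial-time learner always returns a member of $\mathcal R$ consistent with its sample, and the language of each $R\in\mathcal R$ has a characteristic set of size polynomial in $\|R\|$.*

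**Formal languages**

The alphabet $\Sigma$ has $\sigma\ge2$ letters, $\lambda$ is the empty string, and languages are subsets of $\Sigma^+$. The size of a sample is $\|S\|=\sum_{w\in S}|w|$. The set $Sub(L)$ consists of $\lambda$ and all factors of strings of $L$, and $D_L(z)=\{(p,s): pzs\in L\}$. We write $\mathrm{pre}_j(z)$ and $\mathrm{suf}_j(z)$ for the prefix and suffix of length $j$. The order $\prec$ compares strings by length and then lexicographically. It is a well-order, and $y\prec y'$ implies $pys\prec py's$.

Throughout, $k,l\ge 0$ and
$$\kappa=k+l>0,\qquad m=\max(1,\min(k,l)).$$
Constants hidden in $O$ and $\Omega$ are absolute unless k and l are said to be fixed. Running times refer to a random-access machine, with letters coded by integers that can be sorted in linear time.

**Substitutable languages**

**Definition 2 ((k,l)-LCS; Coste et al., 2012)** *A language $L$ is (k,l)-local-context substitutable if $D_L(uxv)=D_L(uyv)$ whenever $u\in\Sigma^k$, $v\in\Sigma^l$, $x,y\in\Sigma^+$ and $uxv,uyv\in Sub(L)$.*

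We abbreviate this to LCS. Requiring $D_L(x)=D_L(y)$ under the same hypotheses defines the subclass of *(k,l)-local substitutable* languages.

Reversing strings exchanges k and l and preserves the sizes of samples and grammars. **We therefore assume $k\ge l$**, so that $k\ge1$ and $m=\max(1,l)$. When $k<l$, the algorithms reverse their input and their output.

**Context-free grammars**

The size of a context-free grammar (CFG) $G$ is $\|G\|=\sum(1+|\alpha|)$, summed over its rules $X\to\alpha$. Target grammars are $\lambda$-free and otherwise unrestricted. When a target has a grammar of size $n$, we assume $\sigma\le n$, since unused letters can be dropped.

## 3. (k,l)-type automaton

### 3.1. Definition

We use the classical prefix–suffix congruence, which Yoshinaka (2015) and Kuriyama (2014) also use to describe (k,l)-substitutability.

**Definition 3 (Type)** *A string $z$ is short if $|z|\le\kappa$ and long otherwise. Its type $\tau(z)$ is $z$ itself if $z$ is short, and the pair $(\mathrm{pre}_k(z),\mathrm{suf}_l(z))$ if $z$ is long. We write $z\approx z'$ when $\tau(z)=\tau(z')$.*

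If $z\approx z'$ then $pzs\approx pz's$, so $\tau(z)\cdot y=\tau(zy)$ is well defined. We apply $\mathrm{pre}_k$, and $\mathrm{suf}_j$ for $j\le l$, to the types of sufficiently long strings as well. There are at most $2\sigma^\kappa$ short types and $\sigma^\kappa$ long ones.

**Lemma 4 (Exchange)** *A language $L$ is LCS if and only if*
$$pzs\in L,\quad z'\in Sub(L),\quad z\approx z'\quad\Longrightarrow\quad pz's\in L.$$
*In that case the implication also holds with $Sub(L)$ in place of $L$.*

**Proof** Two distinct strings have the same type exactly when they can be written $uxv$ and $uyv$ as in Definition 2. This gives the equivalence. For the last statement, extend $pzs$ to a string of $L$. ■

The exchange property holds for $\Sigma^+$ and is preserved by intersections. Every language $S$ is therefore contained in a least LCS language, its *closure* $\langle S\rangle$.

**Lemma 5** *We have $\tau(\langle S\rangle)=\tau(S)$, and every factor of $\langle S\rangle$ of length $l+1$ is a factor of $S$.*

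**Proof** Let $K$ be the set of strings whose type is in $\tau(S)$ and whose factors of length $l+1$ are all in $Sub(S)$. Since $S\subseteq K$, it suffices to show that $K$ is LCS. Let $pzs\in K$ and $z'\in Sub(K)$, with $z\approx z'$ long. Then $pz's\approx pzs$. As $k\ge l$, a factor of $pz's$ of length $l+1$ lies in $z'$, in $p\,\mathrm{pre}_k(z)$ or in $\mathrm{suf}_l(z)\,s$. These three strings are in $Sub(K)$, so $pz's\in K$. ■

A *transition* is a pair $(q,a)$ of a type and a letter. It leads from $q$ to $q\cdot a$.

**Definition 6 (Type automaton)** *For a language $K$, let*
$$E(K)=\{(\tau(p),a): pa\text{ is a prefix of a string of }K\}.$$
*The type automaton $\mathcal T(K)$ is the deterministic automaton with transitions $E(K)$, initial state $\lambda$ and final states $\tau(K)$.*

To obtain a grammar, take the rule $X_q\to aX_{q\cdot a}$ for each transition, together with $X_q\to a$ when $q\cdot a$ is final. This grammar has size $O(|E(K)|)$, and we identify it with the automaton.

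### 3.2. Canonicity

**Proposition 7** *If $L$ is LCS, then $\mathcal T(L)$ accepts exactly $L$. For any language $K$, the language of $\mathcal T(K)$ lies between $K$ and $\langle K\rangle$.*

**Proof** By construction, $\mathcal T(K)$ accepts every string of $K$. Let $L$ be LCS and nonempty. We show by induction that every string $p$ readable from the initial state of $\mathcal T(L)$ is a prefix of a string of $L$. Suppose this holds for $p$, and let $(\tau(p),a)\in E(L)$. Then $p'as\in L$ for some $s$ and some $p'\approx p$, and Lemma 4 gives $pas\in L$.

If $p$ is accepted, then $p\in Sub(L)$ and $p\approx w$ for some $w\in L$. Hence $p\in L$ by Lemma 4. Finally, $\mathcal T(K)$ is a subautomaton of $\mathcal T(\langle K\rangle)$. ■

Thus $\mathcal T(L)$ is a canonical representation of the LCS language $L$. Although the closure of a sample can have exponentially many factors of length k, its type automaton is small. To see this, let $\hat E(S)$ consist of $E(S)$ and of all transitions $(\tau(p),a)$ such that

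- $p$ begins with $\mathrm{pre}_k(w)$ for some long $w\in S$, and
- $pa$ ends with a factor of $S$ of length $l+1$.

**Lemma 8** *For every sample $S$, we have $E(\langle S\rangle)\subseteq\hat E(S)$ and $|\hat E(S)|\le\|S\|^2+\|S\|$.*

**Proof** Let $pa$ be a prefix of $w\in\langle S\rangle$. By Lemma 5, some string of $S$ has the type of $w$. If $w$ is short or $|p|<k$, then $pa$ is a prefix of that string. Otherwise $|pa|\ge l+1$, and Lemma 5 gives the two conditions above.

A transition satisfying these conditions is determined by $\mathrm{pre}_k(p)$, $\mathrm{suf}_{l+1}(pa)$ and $\min(|p|-k,l+1)$. These take at most $\|S\|/(\kappa+1)$, $\|S\|$ and $l+2\le\kappa+1$ values respectively. Also $|E(S)|\le\|S\|$. ■

## 4. Identification in the limit with polynomial time and optimal data

### 4.1. Algorithms

The first learner merges the prefixes of the sample that have the same type.

> **Algorithm 1: (k,l)-type learner**
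>
> **Input:** a sample $S$; integers $k,l$
> **Output:** $\mathcal T(S)$
>
> Number the types of all prefixes of strings of $S$.
> For each prefix $pa$, create the transition $(\tau(p),a)$.
> Return the automaton with these transitions and final states $\tau(S)$.

**Lemma 9** *Algorithm 1 runs in time $O(\|S\|)$.*

**Proof** Build the suffix tree of the concatenation of the sample strings, with separators. Over an integer alphabet this takes linear time (Farach, 1997). Traversing it gives the prefix tree of $S$, and a number for each occurrence of a factor of length $l$, with equal numbers exactly for equal factors.

Name a short prefix by its node in the prefix tree. Name a long prefix by the node of its first k letters and the number of its last l letters. Radix sorting then numbers the types and removes duplicate transitions in linear time. ■

The second learner adds the transitions that substitutability forces. Call a set $E$ of transitions *saturated* if the following holds: whenever a long string $z$ labels a path of $E$ from a state $q$, and $z'\approx z$ labels some path of $E$, then $z'$ also labels a path of $E$ from $q$.

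**Lemma 10** *$E(\langle S\rangle)$ is the least saturated set containing $E(S)$.*

**Proof** Put $L=\langle S\rangle$. Every path of $\mathcal T(L)$ with a nonempty label extends to an accepting run. So if $z$, $z'$ and $q$ are as above for $E(L)$, Proposition 7 gives $z'\in Sub(L)$ and $pzs\in L$ for some $p,s$ with $\tau(p)=q$. Then $pz's\in L$, and $z'$ labels a path from $q$. Thus $E(L)$ is saturated.

Conversely, let $E\supseteq E(S)$ be saturated. Let $K\supseteq S$ be the language accepted with transitions $E$, initial state $\lambda$ and final states $\tau(S)$. Suppose $pzs\in K$ and $z'\in Sub(K)$, with $z\approx z'$ long. Then $z'$ labels a path from $\tau(p)$ to $\tau(pz')=\tau(pz)$, so $pz's\in K$. Hence $K$ is LCS and contains $L$. The runs on the strings of $L$ use every transition of $E(L)$, so $E(L)\subseteq E$. ■

Saturation quantifies over arbitrarily long strings, but it can be tested on pairs of states. For $0\le j\le l+1$, put $j^+=\min(j+1,l+1)$ and
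$$q*_j r=\begin{cases}q\cdot \mathrm{suf}_j(r)&\text{if }j\le l,\\ (\mathrm{pre}_k(q),\mathrm{suf}_l(r))&\text{if }j=l+1.\end{cases}$$
In Algorithm 2, transitions range over $\hat E(S)$, states range over their endpoints, $0\le i<k$ and $0\le j\le l+1$. Rule instances containing an undefined term are omitted.

> **Algorithm 2: (k,l)-closure learner**
>
> **Input:** a sample $S$; integers $k,l$
> **Output:** $\mathcal T(\langle S\rangle)$
>
> If $S$ has no long string, return $\mathcal T(S)$.
>
> Start from $E=E(S)$ and all facts $\mathrm{Twin}_0(q,r)$ and $\mathrm{From}_0(q,q)$. Apply the following rules until nothing changes.
>
> 1. $\mathrm{Twin}_i(q,r),\ (q,a)\in E,\ (r,a)\in E\ \Longrightarrow\ \mathrm{Twin}_{i+1}(q\cdot a,r\cdot a)$
> 2. $\mathrm{From}_j(q,r),\ (r,a)\in E\ \Longrightarrow\ \mathrm{From}_{j^+}(q,r\cdot a)$
> 3. $\mathrm{From}_{l+1}(q,r)\ \Longrightarrow\ \mathrm{End}(q,\mathrm{suf}_l(r))$
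> 4. $\mathrm{Twin}_k(q,r)\ \Longrightarrow\ \mathrm{Head}_0(q,r)$
> 5. $\mathrm{Head}_j(q,r),\ (r,a)\in E\ \Longrightarrow\ \mathrm{Head}_{j^+}(q,r\cdot a)$
> 6. $\mathrm{End}(q,\mathrm{suf}_l(r))\ \Longrightarrow\ \mathrm{Tail}_{l+1}(q,r)$
> 7. $(r,a)\in E,\ \mathrm{Tail}_{j^+}(q,r\cdot a)\ \Longrightarrow\ \mathrm{Tail}_j(q,r)$
> 8. $\mathrm{Head}_j(q,r),\ (r,a)\in E,\ \mathrm{Tail}_{j^+}(q,r\cdot a)\ \Longrightarrow\ (q*_jr,\,a)\in E$
>
> Return the automaton with transitions $E$ and final states $\tau(S)$.

**Lemma 11** *Algorithm 2 returns $\mathcal T(\langle S\rangle)$ in time $O(\|S\|^5)$.*

**Proof** If $S$ has no long string, then $\langle S\rangle=S$. Otherwise put $N=\|S\|$, so that $\kappa<N$.

*Correctness.* For a fixed set $E$, induction on path length shows that rules 1–7 compute the following relations.

- $\mathrm{Twin}_i(q,r)$: two paths with the same label of length $i$ end in $q$ and in $r$.
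- $\mathrm{From}_j(q,r)$: some $y$ with $\min(|y|,l+1)=j$ labels a path from $q$ to $r$.
- $\mathrm{End}(q,v)$: some $xv$ with $x\ne\lambda$ labels a path from $q$.
- $\mathrm{Head}_j(q,r)$: some $y_1$ with $\min(|y_1|,l+1)=j$ labels a path to $r$ from a state $r_0$ satisfying $\mathrm{Twin}_k(q,r_0)$.
- $\mathrm{Tail}_j(q,r)$: some $y_2$ with $j+|y_2|\ge l+1$ labels a path from $r$ to a state $r'$ satisfying $\mathrm{End}(q,\mathrm{suf}_l(r'))$.

Write $z=uxv$ and $z'=uyv$ in the definition of saturation, and consider the two states reached after $u$. The definition becomes:

> $(*)$ If $\mathrm{Twin}_k(q,r_0)$ and $\mathrm{End}(q,v)$ hold, and $yv$ with $y\neq\lambda$ labels a path from $r_0$, then $yv$ labels a path from $q$.

The premises of rule 8 hold exactly when there is such a path from $r_0$, with label $yv=y_1ay_2$, where $y_1$ leads to $r$ and $\min(|y_1|,l+1)=j$. In this situation $q$ is the type of a string of length at least k, so $q*_jr=q\cdot y_1$. Rule 8 therefore adds exactly the transitions demanded by $(*)$.

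The rules are monotone and $E(\langle S\rangle)$ is saturated, so every transition ever demanded lies in $E(\langle S\rangle)$. By Lemma 8, none is lost by restricting to $\hat E(S)$. The final set $E$ is thus saturated, and it equals $E(\langle S\rangle)$ by Lemma 10. The final states are correct by Lemma 5.

*Time.* There are $O(N^2)$ states and transitions, and hence $O(\kappa N^4)$ rule instances. Store the states in a trie, so that a type is looked up in $O(\kappa)$ steps, and tabulate $r\cdot a$ and $\mathrm{suf}_l(r)$. The value $q*_jr$ depends only on $q$, $j$ and $\mathrm{suf}_l(r)$. The last of these is a factor of $S$ of length $l$, so this table is filled in time $O(\kappa^2N^3)$. Each instance can then be written down in constant time.

The instances are propositional definite Horn clauses. The least model of such clauses is computable in time linear in their total size (Dowling and Gallier, 1984). The total time is $O(\kappa N^4)=O(N^5)$. ■

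### 4.2. Characteristic sets

For an LCS language $L$, define
$$\mu(L)=\min\{\|C\|: C\text{ is finite and }\langle C\rangle=L\}.$$
Such sets exist: some finite $C\subseteq L$ satisfies $\mathcal T(C)=\mathcal T(L)$, and then $\langle C\rangle=L$ by Proposition 7. The next lemma is the standard tell-tale argument (Angluin, 1980; de la Higuera, 1997). It shows that $\mu(L)$ is exactly the amount of data that $L$ requires.

**Lemma 12** *If a learner identifies the LCS languages and $C$ is characteristic for an LCS language $L$, then $\langle C\rangle=L$. Conversely, every finite $C$ with $\langle C\rangle=L$ is characteristic for $L$ and Algorithm 2.*

**Proof** Let $C'$ be characteristic for $\langle C\rangle$. Since $C\cup C'\subseteq\langle C\rangle\subseteq L$, the output on $C\cup C'$ describes both $\langle C\rangle$ and $L$. For the converse, $C\subseteq S\subseteq L$ implies $\langle S\rangle=L$, and Lemma 11 applies. ■

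We bound $\mu(L)$ in two steps. We first bound the total length of the factors that a sample has to exhibit, and then the total length of the contexts placed around them.

**Definition 13** *A string of $Sub(L)$ is reduced if it is the $\prec$-least string of its type in $Sub(L)$. A nonempty string of $Sub(L)$ is critical if all its proper factors are reduced.*

These notions are modelled on the normal forms and rewriting rules used to enumerate finite semigroups (Froidure and Pin, 1997). When $L$ is LCS, every factor of a reduced string is reduced, since otherwise Lemma 4 would give a smaller factor with the type of the whole string. In particular, nonempty reduced strings are critical.

**Lemma 14** *Let $L$ be an LCS language generated by a CFG of size $n$. For each long type $(u,v)$, there are at most $2\sigma$ critical strings of that type, and their total length is $O(\kappa^3\min(n,\sigma^m))$.*

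**Proof** At most $\sigma$ of these strings have length $\kappa+1$. Let $Y$ be the set of the others. They have the form $uxv$ with $|x|\ge2$.

*Reduction to counting factors.* Suppose two members of $Y$ have the same letter after $u$. Deleting their first letters leaves two long reduced strings of the same type. These are equal, and so are the two members. Hence $|Y|\le\sigma$, and distinct members of $Y$ have no long prefix in common.

The long proper prefixes of members of $Y$ are reduced and begin with $u$. They therefore have pairwise distinct suffixes of length $l$, and none of these suffixes overlaps the initial $u$. Let $f$ be the number of distinct factors of length $l$ in the strings $xv$ with $uxv\in Y$. We obtain
$$\sum_{z\in Y}(|z|-\kappa-1)\le f .$$
The total length in the statement is thus at most $2\sigma(\kappa+1)+f$. We have $f\le\sigma^l$ and $\sigma\le\min(n,\sigma^m)$, which settles the case $l\le1$. It remains to prove $f=O(\kappa^3n)$ when $l\ge2$.

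*A grammar for the middle parts.* Let $M=\{x\in\Sigma^+:uxv\in Sub(L)\}$. This is the image of $L$ under a nondeterministic transducer with $O(\kappa)$ states that reads one letter per move. The transducer erases a prefix ending in $u$, copies a nonempty string, and erases the remaining suffix, which must begin with $v$.

Binarize the grammar of $L$, keeping its unit rules, and apply the state–nonterminal–state construction of Bar-Hillel et al. (1961). This gives a grammar $H$ for $M$ with $O(\kappa^2n)$ nonterminals. Each right-hand side of $H$ is $\lambda$, a letter, one nonterminal or two nonterminals. For a nonterminal $X$ that derives a nonempty string, let $\omega(X)$ be the $\prec$-least such string.

Suppose $X\Rightarrow^*x$ with $|x|\ge2$, and consider the lowest node of a derivation tree whose yield is all of $x$. Its two children give nonterminals $X_1,X_2$ and nonempty strings $x_1,x_2$ such that
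$$X\Rightarrow^*X_1X_2,\qquad X_1\Rightarrow^*x_1,\qquad X_2\Rightarrow^*x_2,\qquad x=x_1x_2 .$$
We claim that $x_1=\omega(X_1)$ and $x_2=\omega(X_2)$ in each of two cases.

(a) *$x=\omega(X)$.* The claim follows from the minimality of $x$.

(b) *$X$ is the start symbol and $uxv\in Y$.* Suppose $\omega(X_1)\prec x_1$. Then $u\,\omega(X_1)x_2v\in Sub(L)$. Delete the last letter of this string and of $uxv$. Both results are long and begin with $u$. They have the same last $l$ letters because $x_2\ne\lambda$. The first is smaller, so the second is not reduced, although $uxv$ is critical. Hence $x_1=\omega(X_1)$. Deleting first letters instead, and using $x_1\neq\lambda$, gives $x_2=\omega(X_2)$.

*Counting.* We conclude with the argument that bounds the number of factors of a grammar-compressed string (Charikar et al., 2005). Let $W$ be the set of the $O(\kappa^2n)$ strings $x$ of length at least 2 covered by (a) or (b). Fix one cut $x=x_1x_2$ as above for each of them.

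Given a factor of $W$ of length $l\ge2$, take a shortest member of $W$ containing it. The factor crosses the cut of that member, since otherwise it would lie in a shorter member $\omega(X_1)$ or $\omega(X_2)$. Each cut is crossed by at most $l-1$ factors of length $l$. At most $l\sigma$ further factors of the strings $xv$ overlap $v$. Therefore $f\le(l-1)|W|+l\sigma=O(\kappa^3n)$. ■

Embedding every critical string in its own example could cost a further factor $\sigma$. We instead add examples greedily, and show that an example with a long context teaches proportionally more.

**Lemma 15** *If an LCS language $L$ is generated by a CFG of size $n$, then*
$$\mu(L)=O\big(\kappa^3\sigma^\kappa\min(n,\sigma^m)\big).$$

**Proof** Start with $C=\emptyset$. While $Sub(\langle C\rangle)\ne Sub(L)$, perform the following round. Let $z$ be the $\prec$-least string of $Sub(L)\setminus Sub(\langle C\rangle)$, and add to $C$ a shortest string $w=pzs$ of $L$ containing $z$. We write $K\subseteq L$ for the closure of $C$ at the start of the round.

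*The strings $z$ are critical.* Suppose $z=p'ys'$, where $y$ is a proper factor, and some $y'\in Sub(L)$ satisfies $y'\approx y$ and $y'\prec y$. Both $p'y's'$ and $y$ are in $Sub(L)$ and precede $z$, so both are in $Sub(K)$. Lemma 4 for $K$ gives $z\in Sub(K)$, a contradiction.

Different rounds use different strings $z$. By Lemma 14, there are at most $2\sigma^\kappa+2\sigma^{\kappa+1}\le3\sigma^{\kappa+1}$ rounds.

*The contexts are short in total.* The *signature* of a long string $ga$, with $a\in\Sigma$, is $(\tau(g),a)$. Since $|g|\ge\kappa$, there are at most $2\sigma^{\kappa+1}$ signatures, and each determines the first k letters of the string. We claim that the long factors of $w$ have at least $|p|-\kappa$ signatures that no long factor of $K$ has.

For $0\le i<|p|-\kappa$, let $w_i$ be $w$ without its first $i$ letters. Each $w_i$ is long and contains $z$. The strings $\mathrm{pre}_k(w_i)$ are pairwise distinct. Otherwise $w_i\approx w_j$ for some $i<j$, and replacing $w_i$ by $w_j$ in $w$ would give a shorter string of $L$ containing $z$.

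Since $w_i\notin Sub(K)$, it has a shortest long prefix $g_ia_i$ outside $Sub(K)$. Suppose some long $ga_i\in Sub(K)$ has the same signature. If $g_i$ is short, then $g=g_i$. If $g_i$ is long, then $g_i\in Sub(K)$ by minimality, and it can be exchanged for $g$. Both cases give $g_ia_i\in Sub(K)$, a contradiction. The signatures of the strings $g_ia_i$ are therefore new. They are distinct because their first k letters differ, which proves the claim.

A signature is new in at most one round. Summing over all rounds,
$$\sum|p|\le2\sigma^{\kappa+1}+3\kappa\sigma^{\kappa+1}.$$
The proof of the claim did not use $k\ge l$ or $k\geq 1$, so its mirror image gives the same bound for $\sum|s|$.

*Completion.* After the last round, add to $C$ the reduced string of each type in $\tau(L)$. These strings are critical, and they belong to $L$ by Lemma 4. Now $\langle C\rangle\subseteq L$, and every string of $L$ is a factor of $\langle C\rangle$ with the type of some member of $C$. Lemma 4 gives $\langle C\rangle=L$.

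The size of $C$ is at most twice the total length of all critical strings, plus $O(\kappa\sigma^{\kappa+1})$. The short critical strings have total length at most $2\kappa\sigma^\kappa$. Applying Lemma 14 to each of the $\sigma^\kappa$ long types gives the result. ■

We now turn to the linear-time learner.

**Lemma 16** *Let $L$ be an LCS language generated by a CFG of size $n$. Then $L$ has a characteristic set for Algorithm 1 whose size is both $O(\mu(L)^3)$ and $O(\kappa^3\sigma^{\kappa+1}\min(n,\sigma^m))$.*

**Proof** Let $\delta$ be the greatest length of a reduced string. For each $(q,a)\in E(L)$, choose $pas\in L$ with $\tau(p)=q$. By Lemma 4, we may take $p$ and $s$ reduced. Also choose the reduced string of each final state; there are at most $|E(L)|$ final states. The resulting set $C\subseteq L$ satisfies
$$\|C\|\le|E(L)|\,(3\delta+1),$$
and $\mathcal T(S)=\mathcal T(L)$ whenever $C\subseteq S\subseteq L$. The second bound follows from $|E(L)|\le3\sigma^{\kappa+1}$ and Lemma 14.

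For the first bound, take $C_0$ with $\langle C_0\rangle=L$ and $\|C_0\|=\mu(L)$. Lemma 8 gives $|E(L)|=O(\mu(L)^2)$. If $C_0$ has no long string, then $L=C_0$ and $\delta\le\mu(L)$. Otherwise $\kappa<\mu(L)$. The long prefixes of a reduced string are reduced and have the same first k letters, so their suffixes of length $l$ are distinct. These suffixes are factors of $C_0$ by Lemma 5. Hence $\delta\le\kappa+\mu(L)\le2\mu(L)$. ■

### 4.3. Lower bound

We construct a large finite language with a small grammar, all of whose subsets are LCS. No string of such a language can be left out of a characteristic set. The construction combines synchronizing markers (Gilbert, 1960) with Euler circuits in the graph of de Bruijn (1946).

**Lemma 17** *There is an absolute constant $c_0$ with the following property. For all $\sigma\ge2$ and $n\ge c_0(\sigma+\kappa^2)$, some LCS language $L$ over $\sigma$ letters has a CFG of size at most $n$ and satisfies*
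$$\mu(L)=\Omega\big(\kappa^{-5}\sigma^\kappa\min(n,\sigma^m)\big).$$
*If $l\ge1$, then $L$ can be chosen finite and such that all its subsets are (k,l)-local substitutable.*

**Proof** If $l=0$, take $L=\Sigma^{\kappa+1}$, which has a grammar of size $O(\sigma+\kappa)$. In any subset of $L$, the long factors are whole strings, so the subset is LCS by Lemma 4. Hence $\mu(L)=(\kappa+1)\sigma^{\kappa+1}$, which is enough since $m=1$. From now on $l\ge1$ and $m=l$.

*Markers.* Mark $\max(1,\lfloor\sigma/(2\kappa)\rfloor)$ letters. The proportion $\zeta$ of marked letters satisfies $1/(4\kappa)\le\zeta\le1/2$. For $h\in\{k,l\}$, let $r_h$ be the least positive integer with $\zeta^{r_h}\le1/(2h)$. Then $r_l\le r_k$, and
$$r_h\le h,\qquad \zeta^{r_h}\ge\frac{\zeta}{2h}\ge\frac1{8\kappa^2},\qquad \sigma^{r_h-1}\le2\kappa .$$
For the last inequality, if $\sigma\ge2\kappa$ then $r_h=1$. Otherwise $\zeta=1/\sigma$, and the minimality of $r_h$ gives $\sigma^{r_h-1}<2h$.

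Let $U$ be the set of strings of length k in which $r_k$ consecutive marked letters occur as a suffix and at no other position. Let $V$ be the set of strings of length l in which $r_l$ consecutive marked letters occur as a prefix and at no other position.

If $r_k<k$, a string lies in $U$ when its last $r_k$ letters are marked, the preceding letter is unmarked, and the rest has no run of $r_k$ marked letters. A union bound gives
$$|U|\ge\sigma^k\zeta^{r_k}(1-\zeta)(1-k\zeta^{r_k})\ge\frac{\sigma^k}{32\kappa^2}.$$
The same bound holds if $r_k=k$, since then $|U|=\sigma^k\zeta^{r_k}$. Likewise $|V|\ge\sigma^l/(32\kappa^2)$.

*A long middle string.* Put
$$d=\min(k-r_k+1,\ l-r_l+1),\qquad r=\min(r_l,d).$$
Then $1\le d\le l$ and $\sigma^d\ge\sigma^l/(2\kappa)$. Let $\Gamma$ be the set of strings of length $d$ none of whose cyclic shifts begins with $r$ marked letters. The proportion of excluded strings is $\zeta^d\le1/2$ if $r=d$, and at most $d\zeta^{r_l}\le1/2$ otherwise. Hence $|\Gamma|\ge\sigma^l/(4\kappa)$.

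View each member of $\Gamma$ as an edge from its prefix of length $d-1$ to its suffix of length $d-1$. Since $\Gamma$ is closed under cyclic shifts, every vertex has equal in-degree and out-degree. Fix an unmarked letter $b$. If $ay\in\Gamma$ with $a\in\Sigma$, then $yb\in\Gamma$, so from every edge one can reach the edge $b^d$. There is thus an Euler circuit starting with $b^d$. It spells a string of length $|\Gamma|+d-1$ whose factors of length $d$ are the members of $\Gamma$, each occurring once.

Take the prefix of this string of length $t=\min(\lfloor n/2\rfloor,|\Gamma|)$, and delete its trailing marked letters. The resulting string $w$ has these properties:

- it begins and ends with an unmarked letter;
- it has no run of $r$ marked letters;
- none of its factors of length $d$ is repeated;
- $|w|>t-r$.

*The language.* Let $L=UwV$. Use two nonterminals to generate the marked and the unmarked letters. Then $U$ and $V$ need $O(\kappa^2)$ further rules of constant size, which record the position and the length of the current marked run. So $L$ has a grammar of size $n/2+O(\sigma+\kappa^2)$. This is at most $n$ for a suitable $c_0$.

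A factor of length k of a string $uw$, with $u\in U$, determines its own starting position, independently of $u$. Indeed, the only run of $r_k$ marked letters in $uw$ is the one that ends $u$. A factor starting at position at most $k-r_k+1$ contains this run, whose offset gives the position. A factor starting later contains no such run, and its last $d$ letters lie in $w$, where they occur only once. Symmetrically, a factor of length l of a string $wv$, with $v\in V$, determines its position.

Now let $u'xv'\in Sub(L)$ with $|u'|=k$, $|v'|=l$ and $x\ne\lambda$. In any occurrence inside $uwv$, the string $x$ lies in $w$, $u'$ lies in $uw$, and $v'$ lies in $wv$. Hence $(u',v')$ determines $x$. Every subset of $L$ is therefore (k,l)-local substitutable, and so equals its own closure. Each string of $L$ has length $\kappa+|w|\ge t$. It follows that
$$\mu(L)=\|L\|\ge|U|\,|V|\,t=\Omega\big(\kappa^{-5}\sigma^\kappa\min(n,\sigma^l)\big).\qquad■$$

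### 4.4. IPTD result

**Theorem 18** *Let $k,l\ge0$ with $\kappa=k+l>0$, let $2\le\sigma\le n$, and put*
$$\beta=\sigma^{k+l}\min\big(n,\ \sigma^{\max(1,\min(k,l))}\big).$$
*The following hold for the (k,l)-LCS languages over $\sigma$ letters, with absolute constants.*

1. *Algorithm 2 returns a canonical grammar for the least (k,l)-LCS language containing $S$, in time $O(\|S\|^5)$. If a set is characteristic for a target and any learner identifying the class, it is characteristic for that target and Algorithm 2.*
2. *Every target generated by a CFG of size at most $n$ has a characteristic set of size $O(\kappa^3\beta)$ for Algorithm 2.*
3. *If $n\ge c_0(\sigma+\kappa^2)$, one such target requires characteristic sets of size $\Omega(\kappa^{-5}\beta)$ for every learner identifying the class.*
4. *Algorithm 1 runs in time $O(\|S\|)$ and returns a grammar whose language lies between $S$ and $\langle S\rangle$. For this learner, every target $L$ generated by a CFG of size at most $n$ has a characteristic set of size $O(\min(\mu(L)^3,\ \kappa^3\sigma\beta))$.*

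**Proof** Part 1 follows from Proposition 7 and Lemmas 11 and 12. Parts 2 and 3 follow from Lemma 12, together with Lemmas 15 and 17 respectively. Part 4 follows from Proposition 7 and Lemmas 9 and 16. ■

**Corollary 19** *Fix k and l. The class of all CFGs that generate (k,l)-LCS languages, over arbitrary finite alphabets, is IPTD with characteristic sets of size $O(\|G\|^{k+l+1})$. No learner achieves $o(\|G\|^{k+l+1})$. If $k,l\ge1$, the optimal data bound for the (k,l)-local substitutable languages is also $\Theta(\|G\|^{k+l+1})$.*

**Proof** We have $\beta\le n^{\kappa+1}$, and the choice $\sigma=\lfloor n/c_0\rfloor-\kappa^2$ gives $\beta=\Omega(n^{\kappa+1})$ for large $n$.

The upper bound applies to local substitutable targets because they are LCS. For the lower bound, let $L$ be the language of Lemma 17, and let $C$ be characteristic for $L$ and a learner identifying this subclass. The language $C$ is itself in the subclass, so the output on the sample $C$ describes both $C$ and $L$. Hence $C=L$. ■

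We finish by comparing these learners with the step learner of Patey and Coste (2026). By part 1, their characteristic sets also serve Algorithm 2, so their bound in terms of the step grammar is retained.

The step learner repeatedly strips a prefix $u\in\Sigma^k$ and a suffix $v\in\Sigma^l$ from each example, creating one rule per step. Two consecutive steps produce the rule $N_{u,v}\to u'N_{u',v'}v'$, and without this rule its hypothesis cannot derive $uu'av'v$. This gives the three separations announced in the introduction.

- The target $\Sigma^+$ has a grammar of size $n=O(\sigma)$ and requires all $\sigma^{2\kappa}$ such rules. For fixed k and l, the step learner thus needs data of size $\Omega(n^{2(k+l)})$. Algorithm 2 never needs more than $O(n^{k+l+1})$.
- The language $c^k\{a,b\}^+$ is (k,1)-LCS, because the first k letters of a long factor determine its distribution. The step learner needs a different rule for each $u'\in\{a,b\}^k$, and hence a sample of size at least $2^k$. The fourteen strings $c^ky$ with $y\in\{a,b\}^+$ and $|y|\le3$ already give the whole type automaton. They form a characteristic set of size $O(k)$ for both of our learners.
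- For $k=l=1$ and $S=\{abd,acd,eabd\}$, the step learner returns the language $S$. This language is not LCS, since $\langle S\rangle$ contains $eacd$.

## 5. Conclusion and perspectives

The (k,l)-local-context substitutable languages can be identified in polynomial time from the smallest characteristic sets that any learner of the class can have. Measured against arbitrary context-free grammars, these sets have worst-case size $\Theta(n^{k+l+1})$ for fixed k and l, with no thickness term. The type automaton also limits what a change of representation can achieve. If some learner identifies the class with characteristic sets of size $q(\|R\|)$ for representations $R$, then the type automaton has $O(q(\|R\|)^2)$ transitions, and Algorithm 1 identifies it in linear time from data of size $O(q(\|R\|)^3)$.

Two quantitative questions remain. Our upper and lower bounds differ by a factor $O((k+l)^8)$, which we have not tried to minimize. Our worst-case bound for the linear-time learner is also larger by a factor $\sigma$ than the bound for the closure learner, and we do not know whether linear time and optimal worst-case data can be achieved together.
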